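# Text Networks under Persistent Recording Errors: Minimax Exponents for Estimation and Change-Point Detection in Renewal Edit Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a word-co-occurrence network from one copy of a text in which a fixed fraction of the tokens has been deleted, inserted, or substituted at unknown positions. The errors follow a known renewal channel. Runs of deleted and inserted tokens have independent lengths with exponential tails, deletion runs of lengths zero and one both occur, edits do not depend on the words, and spurious words are uniform.

For $N$ tokens and $m=o(\sqrt N)$ words, we determine the supremum $\omega$ of the exponents $\alpha$ for which the minimax entrywise $\ell_1$ risk is $O\{(m^2/N)^{\alpha/2}\}$. It is a harmonic measure that records how far a function built from the inverse deletion generating function continues analytically. The result covers arbitrary texts and stationary geometrically mixing sources. Co-occurrence counts with signed lag weights attain every exponent below $\omega$, and no estimator attains an exponent above it.

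For arbitrary texts with independent deletions at rate $q$ and geometric insertions with parameter $\sigma$, we obtain $\omega=\min\{1,(1-q)/(q+\sigma)\}$. For general run lengths, a polynomial rate is guaranteed when less than a quarter of the tokens are deleted, and this fraction is sharp. The exponent can nevertheless be arbitrarily small at arbitrarily small deletion rates. For independent documents on a fixed vocabulary and $0<\omega<1$, the optimal power of $1/\kappa$ in the number of tokens needed to detect and locate changes of size $\kappa$ is $2/\omega$.

*Keywords:* Deletion channel; Harmonic measure; Minimax rate; Structural breaks; Word co-occurrence.

## 1. Introduction

Word-co-occurrence networks summarize a text by counting the pairs of words that fall within a short window. They support inference on samples of documents (Severn et al., 2022) and change-point analysis of historical corpora (Chen et al., 2026). Historical texts, however, are seldom observed exactly. Words are misread, spurious tokens appear, and whole lines are lost. A deletion joins words that were apart, and an insertion separates words that were adjacent. When recording quality varies over time, the observed network changes even if the language does not.

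Chen et al. (2026) follow such errors through the network, its Laplacian, two derived graph views, and a change-point scan. Their bounds allow arbitrary errors but require the corrupted fraction of every document to tend to zero. They leave open the case in which representation error is not negligible. This case matters because the error rate of a scanner does not decrease as the corpus grows. One then needs to know whether the clean network is identified, how much text is required to recover it, and whether long patterns in the recorded text can improve on corrected pair counts.

Related questions have been studied for other observation schemes. Trace reconstruction uses many corrupted copies of one string (De et al., 2017; Nazarov and Peres, 2017; Chen et al., 2021). Population recovery uses many independent strings whose erased positions are marked (Moitra and Saks, 2013; Polyanskiy et al., 2017). The theory of alias-free sampling asks when the covariances of a randomly sampled process determine its spectrum (Shapiro and Silverman, 1960). A corpus provides a single copy with dependent tokens, unmarked errors, and possibly long runs of missing text.

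We answer the three questions for known renewal edit channels whose edits do not depend on the words and whose spurious words are uniform. There are four contributions. First, we identify the minimax exponent for every channel satisfying Assumption 1, with a vocabulary that may grow. Second, we show that reweighted pair counts attain this exponent up to an arbitrarily small loss. For arbitrary texts on a fixed vocabulary, all fixed-length word sequences can be counted with the same exponent as adjacent pairs. Third, we evaluate the exponent for memoryless errors and show that other run-length laws behave very differently. Fourth, we give a multiple change-point procedure for independent documents whose channels vary over a known finite list. When $0<\omega<1$, its signal requirement has the optimal exponent.

Section 2 reviews the closest work. Section 3 defines the channel and the procedures, and Section 4 states the general theory. Section 5 treats explicit channels, Section 6 concludes, and Section 7 contains the proofs.

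## 2. Background

### 2.1 Deletions and analytic continuation

Independent deletions act on generating functions by a change of variable, so undoing them is a problem of analytic continuation. This observation underlies the work of Moitra and Saks (2013), De et al. (2017), and Nazarov and Peres (2017). Chen et al. (2021) use it to recover the counts of short substrings from polynomially many traces at any fixed deletion rate.

Polyanskiy et al. (2017) show that population recovery with erasure probability $q$ and accuracy $\delta$ needs $\delta^{-2\max\{1,q/(1-q)\}}$ samples, up to logarithms. Our exponent agrees with theirs in the special case of arbitrary texts, independent deletions, and no insertions. That value and its transition at $q=1/2$ should be credited to them.

### 2.2 Renewal sampling and linear inverse problems

Shapiro and Silverman (1960) relate aliasing under renewal sampling to a failure of injectivity of the characteristic function of the gaps. Their analysis concerns covariances. It does not bound what can be learned from the full law of the sample.

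For linear functionals in convex models, a modulus of continuity governs the minimax risk (Donoho and Liu, 1991; Donoho, 1994; Polyanskiy and Wu, 2019). We use this principle together with the classical relation between approximation by bounded analytic functions and analytic continuation (Walsh, 1969).

### 2.3 What remains to be shown

These results do not give a lower bound for a single dependent text. Two sources may have almost the same recorded pair frequencies and still differ in their recorded four-word patterns. We therefore construct sources whose higher moments are products over consecutive pairs, the moment structure of Boolean probability (Speicher and Woroudi, 1997). For these sources, the entire likelihood of the recorded text can be controlled through its pair correlations.

## 3. Methodology

### 3.1 Clean networks and the edit channel

Let $x=(x_1,\ldots,x_N)$ be a text on the vocabulary $\{1,\ldots,m\}$, where $m\ge2$. Fix nonnegative lag weights $\rho_1,\ldots,\rho_h$, not all zero. Put $\rho_j=0$ for $j>h$ and $R(u)=\sum_j\rho_ju^j$. With $e_a$ the $a$th unit vector, the clean network is

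$$
W(x)=\operatorname{off}\Big\{\frac1N\sum_{j=1}^h\rho_j\sum_{i=1}^{N-j}\big(e_{x_i}e_{x_{i+j}}^\top+e_{x_{i+j}}e_{x_i}^\top\big)\Big\},
$$

where $\operatorname{off}$ sets the diagonal to zero. This is the adjacency matrix of Chen et al. (2026) divided by $N$. We write $\|\cdot\|_1$ and $\|\cdot\|_{\mathrm F}$ for the entrywise $\ell_1$ and $\ell_2$ norms.

Let $I_1,I_2,\ldots$ and $J_1,J_2,\ldots$ be positive random integers, and set

$$
A_k=I_1+\cdots+I_k,\qquad B_k=J_1+\cdots+J_k,\qquad A_0=B_0=0.
$$

For each $k\ge1$ with $A_k\le N$, the token at clean position $A_k$ survives and is placed at recorded position $B_k$. With probability $s$, it is then replaced by a uniform word. All other clean tokens are deleted, and all other recorded positions are filled with uniform words. These choices are independent.

Thus $I_k-1$ tokens are deleted and $J_k-1$ are inserted before the $k$th survivor. The recorded text $y=(y_1,\ldots,y_S)$ ends at the last survivor. The statistician sees $y$ and knows $N$, but does not see the alignment.

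The $I_k$ and $J_k$ will be independent copies of variables $I$ and $J$. Write

$$
\chi(u)=\mathbb Eu^I,\qquad \psi(z)=\mathbb Ez^J,\qquad \mu=\mathbb EI.
$$

The long-run deletion fraction is $1-1/\mu$.

### 3.2 Signed-window estimators

Let $\bar e=m^{-1}\mathbf 1_m$ and $v(a)=e_a-\bar e$, so that $v$ has mean zero at a spurious word. For $d\ge0$, define

$$
\widehat M_d(z_1,\ldots,z_d)=\frac{\mu}{(1-s)^{d+1}N}\sum_{t_0<\cdots<t_d}\ \prod_{l=1}^dz_l^{t_l-t_{l-1}}\ v(y_{t_0})\otimes\cdots\otimes v(y_{t_d}).
$$

Write $[u^j]$ for the coefficient of $u^j$. A clean pair at lag $j$ contributes to the mean of $\widehat M_1(z)$ through

$$
b_j(z)=\sum_{k\ge1}\mathbb P(A_k=j)\psi(z)^k=[u^j]\,\frac{\chi(u)\psi(z)}{1-\chi(u)\psi(z)}.
\tag{1}
$$

For a bounded sequence $c=(c_j)_{j\ge1}$, put $M_c(z)=\sum_jc_jb_j(z)$.

A parameter $\lambda\in(0,1]$ describes the memory of the text. If $\lambda=1$, let $\|c\|=\sup_j|c_j|$. If $\lambda<1$, consider sequences $c_j=c_\infty+c_j'$ with

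$$
\|c\|=|c_\infty|+\sup_j\lambda^{-j}|c_j'|<\infty.
$$

Given $r<1$ and $\eta\in(0,1]$, choose a complex measure $\nu$ on $\{|z|=r\}$ that minimizes, within a factor of two, the convex criterion

$$
\mathcal J_\eta(\nu)=\sup_{\|c\|\le1}\Big|\sum_j\rho_jc_j-\int M_c\,d\nu\Big|+\eta|\nu|.
\tag{2}
$$

Here $|\nu|$ is the total variation. The estimator is

$$
\widehat W_\eta=\operatorname{off}(\widehat Q+\widehat Q^\top),\qquad
\widehat Q=\operatorname{Re}\int\widehat M_1\,d\nu+R(1)\big(\widehat M_0\bar e^\top+\bar e\widehat M_0^\top+\bar e\bar e^\top\big).
\tag{3}
$$

Its main term is a centered co-occurrence matrix of the recorded text with the signed lag weights $\operatorname{Re}\int z^\ell\,d\nu(z)$.

### 3.3 Multiple change-point scan

Given $n$ documents and a target jump size $\kappa$, compute (3) for each document using its own channel. Split every window of $G=G_0G_1$ consecutive documents into $G_1$ groups of size $G_0$, and average within groups. Summarize the window by the group mean that is the center of the smallest $\ell_1$ ball containing more than half of the group means. This is the median device of Nemirovsky and Yudin (1983).

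Flag a time $t\in[G,n-G]$ if the summaries of $(t-G,t]$ and $(t,t+G]$ are more than $\kappa/2$ apart. Link flagged times that are less than $2G$ apart, and report one time from each resulting cluster.

## 4. Theoretical Properties

### 4.1 Assumptions and the recovery exponent

**Assumption 1 (Renewal edit channel).** The sequences $(I_k)$ and $(J_k)$ are i.i.d. and independent of each other. The channel is independent of the text and has known parameters. Both $I$ and $J$ have a finite exponential moment, $\mathbb P(I=1)\mathbb P(I=2)>0$, and $s<1$.

**Assumption 2 (Text class).** If $\lambda=1$, the text is an arbitrary fixed string. If $\lambda<1$, it is a segment of a stationary process whose absolute-regularity coefficients satisfy $\beta(j)\le C_\beta\lambda^j$, with $C_\beta\ge1$ fixed.

Both assumptions are in force throughout. Define

$$
\mathcal R_\lambda(N,m)=\inf_{\widehat W}\ \sup\ \mathbb E\|\widehat W-W(x)\|_1,
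$$

where the infimum is over all estimators and the supremum is over the text class. Constants $C$ may depend on the channel, the weights, the class, and the exponents considered. They do not depend on $N$ or $\eta$, and they depend on $m$ only when $m$ is declared fixed.

Consider two continua in the Riemann sphere,

$$
K=\{\chi(u):|u|\le\lambda\},\qquad K'=\{1/\psi(z):|z|\le1\}.
$$

The first lies in the closed unit disc and the second lies outside the open unit disc. They are disjoint when $\lambda<1$ and meet only at $1$ when $\lambda=1$. For $w\notin K\cap K'$, let

$$
H(w)=\mathbb P_w(\text{planar Brownian motion hits }K'\text{ before }K).
$$

Call $(U,g)$ *admissible* if $U\subset\mathbb C$ is open, $K\subset U$, $g$ is holomorphic on $U$, and $g(\chi(u))=R(u)$ for $|u|\le\lambda$. The *recovery exponent* is

$$
\omega=\sup_{(U,g)\text{ admissible}}\ \inf_{w\in\mathbb C\setminus U}H(w),
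\tag{4}
$$

with $\sup\varnothing=0$ and $\inf\varnothing=1$. Informally, $\omega$ is the level of $H$ at which the continuation of $R\circ\chi^{-1}$ first fails. It does not depend on the substitution rate.

### 4.2 Minimax recovery of the network

**Proposition 1 (Bias and variance).** *Let $0<\alpha<\omega$ and fix $r$ sufficiently close to one. For all $\eta\in(0,1]$,*

$$
\|\mathbb E\widehat W_\eta-\mathbb EW\|_1\le C\eta^\alpha\Big(1+\frac1{\eta N}\Big),\qquad
\mathbb E\|\widehat W_\eta-\mathbb E\widehat W_\eta\|_{\mathrm F}^2\le\frac{C\eta^{2\alpha-2}}N.
$$

To state the converse, let $(\mathcal Ac)_\ell=[z^\ell]M_c(z)$. For real sequences and $\lambda_1\in(0,1)$, define

$$
\varpi_{\lambda_1}(\delta)=\sup\Big\{\sum_j\rho_jc_j:\ |c_j|\le\lambda_1^j\text{ for all }j,\ \ \|\mathcal Ac\|_2\le\delta\Big\}.
$$

**Proposition 2 (Lower bound for all estimators).** *Let $\lambda_1<1$ and $\lambda_1\le\lambda$. For all sufficiently large $N$ and all $2\le m\le\sqrt N$,*

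$$
\mathcal R_\lambda(N,m)\ge C^{-1}\varpi_{\lambda_1}(m/\sqrt N)-Cm/\sqrt N.
$$

The modulus $\varpi$ involves only pair correlations, but Proposition 2 applies to every function of the recorded text. Together the two propositions lead to the main result.

**Theorem 1 (Minimax exponent).** *Let $m_N\ge2$ be any nondecreasing sequence with $m_N=o(\sqrt N)$.*

*(a) If $0<\alpha<\omega$, then $\mathcal R_\lambda(N,m)\le C(m^2/N)^{\alpha/2}$ for all $2\le m\le\sqrt N$. The estimator (3) with $\eta=m/\sqrt N$ attains this bound.*

*(b) If $\alpha>\omega$, then*

$$
\limsup_{N\to\infty}\,(N/m_N^2)^{\alpha/2}\,\mathcal R_\lambda(N,m_N)=\infty.
$$

*(c) If some admissible $U$ contains $\mathbb C\setminus\{1/\psi(z):|z|<1\}$, then $\mathcal R_\lambda(N,m_N)\asymp m_N/\sqrt N$.*

*(d) If $\chi(u_1)=\chi(u_2)$ and $R(u_1)\ne R(u_2)$ for some $|u_1|,|u_2|<\lambda$, then $\liminf_N\mathcal R_\lambda(N,m_N)>0$.*

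Parts (a) and (b) determine the exponent. They do not determine logarithmic factors, and (b) is a statement along a subsequence. Parts (c) and (d) give sufficient conditions for the parametric rate and for the impossibility of consistent estimation.

For fixed $m$ and degrees bounded away from zero, the normalized Laplacian and both graph views of Chen et al. (2026) are Lipschitz functions of $W$. They therefore inherit the upper bound.

### 4.3 Longer patterns and estimated channels

Let $\Phi_k(x)=N^{-1}\sum_{i\le N-k+1}e_{x_i}\otimes\cdots\otimes e_{x_{i+k-1}}$ be the table of $k$-gram frequencies.

**Theorem 2 (All fixed-length patterns).** *Let $\lambda=1$, fix $k\ge2$, and compute $\omega$ with $R(u)=u$. If $0<\alpha<\omega$ and $m^k\le N$, then $\Phi_k$ can be estimated with $\ell_1$ risk at most $C(m^k/N)^{\alpha/2}$. For fixed $m$ and $\alpha>\omega$, its minimax risk is not $O(N^{-\alpha/2})$.*

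The exponent does not deteriorate with $k$, although $k-1$ gaps must be corrected at once.

**Proposition 3 (Estimated channel).** *Let $\lambda=1$ and take $\alpha$ and $r$ as in Proposition 1. Suppose that fixed approximations to $\mu$, to $s$, and to the laws of $I$ and $J$ in $\ell_1$ have errors at most $\eta$, where $m/\sqrt N\le\eta\le(1-s)/2$. The estimator (3) computed from these approximations has risk at most $C\eta^\alpha$.*

The result applies conditionally on an independent pilot text whose alignment has been established by hand. A pilot of $N_0$ tokens gives parameter errors $O_p(N_0^{-1/2})$.

### 4.4 Detection and localization

Fix $m$, and consider $n$ independently generated and independently recorded documents $x^{(1)},\ldots,x^{(n)}$ of length $N$. Each has a known channel from a fixed finite list. Let $\omega$ now be the smallest exponent in the list.

Suppose that $\|\mathbb EW(x^{(t)})-\Theta_t\|_1\le\kappa/40$, where $0<\kappa\le1$ and $\Theta_t$ is piecewise constant. Its jumps have $\ell_1$ size at least $\kappa$. Its change points are at least $\Delta$ apart and at least $\Delta$ from both ends.

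**Theorem 3 (Multiple changes).**

*(a) Let $0<\alpha<\omega$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that the following holds with*

$$
G_0=\lceil C\kappa^{-2/\alpha}/N\rceil,\qquad G_1=\lceil8\log(n/\varepsilon)\rceil,
$$

*and $\eta$ a suitable multiple of $\kappa^{1/\alpha}$. If $N\ge C\kappa^{-1/\alpha}$ and $\Delta\ge4G$, then with probability at least $1-\varepsilon$ the scan finds the correct number of changes and locates each to within $G$ documents.*

*(b) Consider a single channel, let $\omega<\alpha<1$, and fix $\Delta$. For infinitely many $N$ there are two stationary geometrically mixing sources, which lie in the text class when $\lambda<1$, with the following properties. Their expected networks are at least $\kappa=N^{-\alpha/2}$ apart, and the laws of their recorded texts are within total variation $1/(10\Delta)$.*

Part (a) includes the case of no change, so variation in recording quality alone does not inflate the false-alarm probability beyond $\varepsilon$.

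In part (b), each document has $\kappa^{-2/\alpha}$ tokens. Yet moving a change point by $\Delta$ documents, or removing a changed segment of that length, alters the law of the data by at most $1/10$. When $\lambda=1$ and $n$ is fixed, texts drawn from these sources satisfy the $\kappa/40$ condition with probability tending to one. Hence, for $0<\omega<1$, the optimal power of $1/\kappa$ is $2/\omega$ for both detection and localization.

## 5. Explicit Channels

**Corollary 1 (Memoryless errors).** *Let $\mathbb P(I=k)=(1-q)q^{k-1}$ and $\mathbb P(J=k)=(1-\sigma)\sigma^{k-1}$, where $0<q<1$ and $0\le\sigma<1$. For arbitrary texts and any lag weights,*

$$
\omega=\min\Big\{1,\frac{1-q}{q+\sigma}\Big\}.
$$

*For every $\lambda\in(0,1]$, the minimax risk is of order $m_N/\sqrt N$ if $2q+\sigma<1$, and $0<\omega<1$ if $2q+\sigma>1$.*

The network is thus recoverable at every memoryless error rate. Geometric mixing does not move the boundary $2q+\sigma=1$.

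**Corollary 2 (General run lengths).** *Consider arbitrary texts.*

*(a) If the deletion fraction is less than $1/4$, then $\omega>0$ for all run-length laws and lag weights.*

*(b) For every deletion fraction in $(1/4,1/2)$, there is a channel that deletes only isolated tokens and under which the adjacent-word network, $R(u)=u$, has no uniformly consistent estimator.*

*(c) For every $\varepsilon>0$, there is a channel with bounded deletion runs, no insertions or substitutions, and deletion fraction below $\varepsilon$, for which the adjacent-word network has $0<\omega<\varepsilon$.*

The channel in (c) combines a few isolated deletions with very rare losses of a long passage. The corrupted fraction alone therefore does not determine the asymptotic difficulty of the problem. Deleting 49% of the tokens independently preserves the parametric rate, whereas deleting 26% of them with no two adjacent can rule out consistency.

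## 6. Conclusion

For renewal edit channels satisfying Assumption 1, the number (4) gives the minimax exponent for recovering a text network. When it lies strictly between zero and one, it also gives the optimal exponent for detecting and locating changes on a fixed vocabulary. The required correction is a change of lag weights, and no use of longer patterns improves the exponent.

Several questions remain. We have not determined logarithmic factors or the optimal dependence of change detection on vocabulary size. We also do not treat word-dependent errors, dependence between deletion and insertion runs, or channels that can be neither specified nor calibrated.

## 7. Detailed Proof

We use the following standard facts (Ransford, 1995; Garnett and Marshall, 2005; Mörters and Peres, 2010).

- **(B1) Two-constants theorem.** For disjoint nondegenerate continua $E,E'$ in the sphere, the probability $P(w)$ of hitting $E'$ before $E$ is continuous, and it is harmonic off $E\cup E'$. Suppose $f$ is holomorphic near the closure of the complement of $E\cup E'$, with $|f|\le a$ on $\partial E$ and $|f|\le a'$ on $\partial E'$. Then $|f|\le a^{1-P}(a')^P$ on that complement.
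- **(B2) Hitting times.** Planar Brownian motion almost surely misses a given point at positive times. Its entrance times into a connected open set and into the closure of that set coincide almost surely.
- **(B3) Beurling's estimate.** Suppose a continuum joins two concentric circles of radii $r_1<r_2$. Brownian motion started in the inner disc reaches the outer circle without hitting the continuum with probability at most $C\sqrt{r_1/r_2}$.

In particular, $H$ is continuous off $K\cap K'$.

### 7.1 Moments of the recorded counts

For $\mathbf j=(j_1,\ldots,j_d)$, define

$$
V_{\mathbf j}(x)=\frac1N\sum_iv(x_i)\otimes v(x_{i+j_1})\otimes\cdots\otimes v(x_{i+j_1+\cdots+j_d}),
$$

where all indices lie in $[1,N]$.

**Lemma 1.** *Fix $d$ and $r<1$. Uniformly over texts and over $|z_l|\le r$,*

$$
\Big\|\mathbb E(\widehat M_d\mid x)-\sum_{\mathbf j}V_{\mathbf j}\prod_lb_{j_l}(z_l)\Big\|_1\le\frac CN,\qquad
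\mathbb E\big\{\|\widehat M_d-\mathbb E(\widehat M_d\mid x)\|_{\mathrm F}^2\mid x\big\}\le\frac CN.
$$

*For a geometrically mixing source, the unconditional Frobenius variances of $\widehat M_0$, $\widehat M_1$, and $W$ are also at most $C/N$.*

*Proof.* Let $p_i$ be the probability that $(A_k)$ visits $i$. The generating function of $p_i-1/\mu$ is

$$
\frac1{1-\chi(u)}-\frac1{\mu(1-u)},
$$

which is holomorphic in a disc of radius greater than one. Hence $\sum_i|\mu p_i-1|<\infty$. Since $p_i\ge\mathbb P(I=1)^i$, we also have $p_*=\inf_ip_i>0$. By (1) and $|\psi(z)|\le r$, the coefficients $b_j(z)$ decay geometrically, uniformly over $|z|\le r$.

Given the alignment, a term of $\widehat M_d$ that contains an inserted token has mean zero, and each survivor contributes a factor $1-s$. By the renewal property, the clean tuple starting at $i$ with gaps $\mathbf j$ receives the weight $N^{-1}\mu p_i\prod_lb_{j_l}(z_l)$. The first bound follows because $\|v\|_1\le2$.

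For the variance, attach an independent instruction to every clean position $i\ge0$. It consists of a jump $I$, an output length $J$, the inserted words, and the substitution variables for the landing token. Following these jumps from position zero realizes the channel.

Resample the instruction at $i$. Nothing changes unless the path visits $i$. If it does, the old and new paths first meet again at some position $i+D$ and agree afterwards. To bound $D$, repeatedly advance the lagging path until it reaches or passes the leading one. Each round uses only unexposed instructions. The paths meet in that round with conditional probability at least $p_*$, and the overshoot equals $k\ge1$ with conditional probability at most $\mathbb P(I>k)$. Minkowski's inequality gives

$$
(\mathbb ED^2)^{1/2}\le C+C\sum_{l\ge0}(1-p_*)^{l/2}<\infty.
$$

The two recorded texts therefore differ by the replacement of one segment, and both segment lengths have second moment at most $\mathbb ED^2\,\mathbb EJ^2$. The tuples that meet or straddle a segment of length $L$ have total absolute weight at most $C(1+L)/N$. Since $\|v\|_2\le1$, the Efron–Stein inequality gives the second bound.

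Under mixing, two summands of $V_j$ at distance $k>j$ have Frobenius covariance at most $2\beta(k-j)$ in absolute value. Thus $\mathbb E\|V_j-\mathbb EV_j\|_{\mathrm F}^2\le Cj/N$. The same argument applies to single tokens and to $W$. Summing against the geometrically decaying $b_j$ completes the proof. ∎

### 7.2 Upper bounds

Write $\|M\|_r=\max_{|z|=r}|M(z)|$.

**Lemma 2.** *If $0<\alpha<\omega$ and $r$ is sufficiently close to one, then*

$$
\Big|\sum_j\rho_jc_j\Big|\le C\|M_c\|_r^\alpha\,\|c\|^{1-\alpha}.
\tag{5}
$$

*Under the condition of Theorem 1(c), this holds with $\alpha=1$.*

*Proof.* Since $\|M_c\|_r$ increases with $r$, it suffices to find one suitable $r$. Choose an admissible $(U,g)$ and a number $\alpha_1$ with $\alpha<\alpha_1<\inf_{\mathbb C\setminus U}H$. The set $E=K\cup\{H\le\alpha_1\}$ is a compact subset of $U$. Choose a cycle $\Gamma\subset U\setminus(E\cup\{1\})$ with winding number one on $E$ and zero outside $U$.

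Put $a_j(w)=[u^j]\,\chi(u)/\{w-\chi(u)\}$, so that $a_j(1/\psi(z))=b_j(z)$. Since $g(0)=0$, Cauchy's formula for $g(\chi(u))$ gives

$$
\rho_j=\frac1{2\pi\mathrm i}\oint_\Gamma g(w)a_j(w)\frac{dw}w.
\tag{6}
$$

Write $c_j=c_\infty+c_j'$, with $c_\infty=0$ if $\lambda=1$, and set

$$
F(w)=c_\infty+(w-1)\sum_jc_j'a_j(w).
$$

If $\operatorname{dist}(w,K)\ge\epsilon$, Cauchy's estimate on a circle of radius $\lambda'>\lambda$ gives $|a_j(w)|\le C_\epsilon(\lambda')^{-j}/(1+|w|)$. Hence $F$ is holomorphic on the complement of $K$ in the sphere, and $|F|\le C_\epsilon\|c\|$ at distance at least $\epsilon$ from $K$.

For $|w|>1$ we have $\sum_ja_j(w)=1/(w-1)$. Therefore

$$
F(1/\psi(z))=\{1/\psi(z)-1\}M_c(z),\qquad|z|<1.
$$

If $\psi$ has no zero on $|z|=r$, the maximum principle gives $|F|\le C\|M_c\|_r$ on $K_r'=\{1/\psi(z):|z|\le r\}$.

By (B2), the probability of hitting $K_r'$ before the closed $\epsilon$-neighborhood of $K$ increases to $H$ as $r\uparrow1$ and $\epsilon\downarrow0$. We take this limit with the two sets disjoint. By compactness, we can fix $r$ and $\epsilon$ so that the probability exceeds $\alpha$ on $\Gamma$, and also at $w=1$ when $\lambda<1$.

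Since $\|M_c\|_r\le C\|c\|$, fact (B1) bounds $|F|$ at these points by the right side of (5). When $\lambda<1$, this also bounds $c_\infty=F(1)$. By (6),

$$
\sum_j\rho_jc_j=c_\infty R(1)+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{g(w)\{F(w)-c_\infty\}}{w(w-1)}\,dw,
$$

which proves (5).

Under the condition of Theorem 1(c), take instead $E=\mathbb C\setminus\{1/\psi(z):|z|<1\}$. Then $\Gamma\subset K_r'$ for some $r<1$. Multiplying (6) by $c_j$ and summing gives (5) with $\alpha=1$. ∎

**Proof of Proposition 1.** The right side of (5) is at most $C\eta^\alpha\|c\|+C\eta^{\alpha-1}\|M_c\|_r$. Apply the Hahn–Banach theorem to the functional $(c,M_c)\mapsto\sum_j\rho_jc_j$, viewed on a subspace of the product of the sequence space and the continuous functions on $|z|=r$. The Riesz representation theorem then gives a measure with $\mathcal J_\eta\le C\eta^\alpha$. The chosen $\nu$ therefore has first term in (2) at most $C\eta^\alpha$, and $|\nu|\le C\eta^{\alpha-1}$.

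Let $c_j=V_j(x)$ if $\lambda=1$, and let $c_j=\mathbb Ev(x_1)v(x_{1+j})^\top$ if $\lambda<1$. In the first case $\|c_j\|_1\le4$. In the second, $\|c_\infty\|_1\le4$, $\|c_j-c_\infty\|_1\le8\beta(j)$, and $\mathbb EV_j=(1-j/N)_+c_j$. In both cases Lemma 1 gives $\|\mathbb E\widehat M_1-M_c\|_1\le C/N$ on $|z|=r$.

Applying (2) to the inner products of $c$ with sign matrices yields

$$
\Big\|\mathbb E\operatorname{Re}\int\widehat M_1\,d\nu-\sum_j\rho_jc_j\Big\|_1\le C\eta^\alpha+C\eta^{\alpha-1}/N.
$$

Expanding $e_a=v(a)+\bar e$ in the definition of $W$ produces the other terms of (3), with boundary errors $O(1/N)$. This proves the bias bound. The variance bound follows from Lemma 1 and Minkowski's inequality. The same proof gives $\alpha=1$ under the condition of Theorem 1(c). ∎

**Proof of Proposition 3.** When $\lambda=1$, the first term of (2) equals $\sum_j|\rho_j-\int b_j\,d\nu|$. Let $\widehat b_j$ be computed from the approximate laws. The resolvent identity in the algebra of absolutely summable power series gives

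$$
\sum_j|b_j(z)-\widehat b_j(z)|\le\frac{2\eta}{(1-r)^2},\qquad|z|=r.
$$

The true and approximate criteria (2) thus differ by at most $C\eta|\nu|$, so each is at most a constant times the other. The selected measure has true criterion at most $C\eta^\alpha$. With the true normalizing factors, the preceding proof and $\|\cdot\|_1\le m\|\cdot\|_{\mathrm F}$ give risk at most $C\eta^\alpha$. The approximate factors have relative error $O(\eta)$ and multiply terms of bounded expected norm. ∎

### 7.3 Least favorable sources

Fix $\lambda_1<1$ and a real sequence with $|c_j|\le\lambda_1^j$. Let $\xi$ be a symmetric $m\times m$ matrix with entries in $[-1,1]$ and zero row sums. For a small $\vartheta>0$ and a finite interval $T\subset\mathbb Z$, define

$$
D_T(x)=\sum_{k\ge0}\ \sum_{\substack{i_1<i_1'<\cdots<i_k<i_k'\\ \text{all in }T}}\ \prod_{l=1}^k\vartheta\,c_{i_l'-i_l}\,\xi(x_{i_l},x_{i_l'}).
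\tag{7}
$$

The term $k=0$ equals one.

**Lemma 3.** *Suppose $\vartheta$ is small enough in terms of $\lambda_1$. Then the $D_T$ are the densities, relative to independent uniform words, of a stationary source with $\beta(j)\le\lambda_1^j$ and*

$$
\mathbb P(x_i=a,\ x_{i+j}=b)=m^{-2}\{1+\vartheta c_j\xi(a,b)\}.
\tag{8}
$$

*Proof.* Fix $\epsilon>0$ with $\lambda_1<1-\epsilon$. We show by induction on the length that adding an endpoint to an interval multiplies $D_T$ by a factor in $[1-\epsilon,1+\epsilon]$. From (7),

$$
D_{[1,k]}=D_{[1,k-1]}+\sum_{j=1}^{k-1}\vartheta c_j\,\xi(x_{k-j},x_k)\,D_{[1,k-j-1]}.
$$

By the induction hypothesis, the ratio $D_{[1,k]}/D_{[1,k-1]}$ differs from one by at most $\vartheta\sum_j\{\lambda_1/(1-\epsilon)\}^j$. This is at most $\epsilon$ for small $\vartheta$. The left endpoint is treated symmetrically, so every $D_T$ is positive.

Averaging over one coordinate removes exactly the terms of (7) that contain it. This proves consistency and (8). Stationarity follows from translation invariance.

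In the joint density of the blocks $T_1=[-k,0]$ and $T_2=[j,j+k]$, at most one pair joins the two blocks. That density is therefore

$$
D_{T_1}D_{T_2}+\sum_{i\in T_1,\,i'\in T_2}\vartheta c_{i'-i}\,\xi(x_i,x_{i'})\,D_{[-k,i-1]}D_{[i'+1,j+k]}.
$$

Its ratio to $D_{T_1}D_{T_2}$ differs from one by at most

$$
\vartheta\sum_{i\le0,\ i'\ge j}\lambda_1^{i'-i}(1-\epsilon)^{-(1-i)-(i'-j+1)}\le C\vartheta\lambda_1^j,
$$

uniformly in $k$. The mixing bound follows once $C\vartheta\le1$. ∎

For a string $y$ of length $S$, let $L_S(y)$ be $m^S$ times the probability of recording $y$ under this source. Let $L_S^0$ be the probability that the recorded length is $S$. It does not depend on the source, and it is the value of $L_S$ when the text is independent and uniform. Norms of $L_S$ are taken under the uniform law on strings of length $S$.

**Lemma 4.** *Suppose $\|\mathcal Ac\|_2\le m/\sqrt N$ and $\vartheta$ is small enough in terms of $\lambda_1$ and the channel. For each $\epsilon>0$ and all large $N$, there is a set $\mathcal S$ of lengths, not depending on the source, with probability at least $1-\epsilon$ and*

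$$
\sum_{S\in\mathcal S}\ \sup_\xi\|L_S-L_S^0\|_{L^2}\le C_\epsilon\,\vartheta m\,e^{C\vartheta^2m^2}.
$$

*Proof.* **Step 1: expansion of the likelihood.** Condition on the alignment. A term of (7) that involves a deleted token averages to zero. A pair of survivors at recorded positions $t<t'$ contributes $(1-s)^2\xi(y_t,y_{t'})$ in place of its factor $\xi$. Summing over alignments gives

$$
L_S(y)-L_S^0=\sum_{k\ge1}\ \sum_{t_1<t_1'<\cdots<t_k<t_k'\le S}\Lambda(\mathbf t)\prod_l\xi(y_{t_l},y_{t_l'}).
\tag{9}
$$

To compute $\Lambda$, let a variable $u$ mark the number of clean tokens consumed. Define

$$
E_u(\ell)=\sum_{k\ge0}\chi(u)^k\,\mathbb P(B_k=\ell),\qquad Z(u)=\sum_{j\ge0}\mathbb P(I>j)u^j,
$$

$$
f_u(\ell)=(1-s)^2\vartheta\sum_{j,k\ge1}c_ju^j\,\mathbb P(A_k=j)\,\mathbb P(B_k=\ell).
$$

These describe, respectively, a stretch between pairs, the deleted tail of the text, and a stretch inside a pair. The renewal property gives

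$$
\Lambda(\mathbf t)=[u^N]\ Z(u)\,E_u(t_1)\,f_u(t_1'-t_1)\,E_u(t_2-t_1')\cdots f_u(t_k'-t_k)\,E_u(S-t_k').
\tag{10}
$$

The arguments of the $E_u$ and $f_u$ factors sum to $S$.

**Step 2: bounds on the unit circle.** Put $u=e^{\mathrm i\theta}$ with $|\theta|\le\pi$. Then $|Z(u)|\le\mu$. Since $I$ takes the values one and two with positive probability, $|\chi(u)|\le e^{-\gamma_0\theta^2}$ for some $\gamma_0>0$. Choose $\gamma>0$ so small that

$$
\psi(e^{\gamma\theta^2})\le e^{\gamma_0\theta^2}\quad(|\theta|\le\pi),\qquad\lambda_1\psi(e^{\gamma\pi^2})<1.
$$

The weights $e^{-\gamma_0\theta^2+\gamma\theta^2l}\mathbb P(J=l)$ form a subprobability law on the positive integers. The renewal process with this step law visits a given point with probability at most one. Hence

$$
|E_u(\ell)|\le e^{-\gamma\theta^2\ell}.
\tag{11}
$$

Let $\widetilde f_\theta(\ell)=e^{\gamma\theta^2\ell}f_u(\ell)$. We have $\sum_k\mathbb P(A_k=j)\le1$, and only $k\le j$ contributes. Therefore

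$$
\|\widetilde f_\theta-f_1\|_1\le\vartheta\sum_j\lambda_1^j\big\{j|\theta|+\psi(e^{\gamma\theta^2})^j-1\big\}\le C\vartheta|\theta|.
$$

Also $f_1=(1-s)^2\vartheta\,\mathcal Ac$. With $\delta=m/\sqrt N$ and $\vartheta$ small, we obtain

$$
\|\widetilde f_\theta\|_2\le\vartheta(\delta+C|\theta|),\qquad
\|\widetilde f_\theta\|_2^2\le2\vartheta^2\delta^2+\gamma\theta^2.
\tag{12}
$$

**Step 3: orthogonality.** The set of indices in a term of (9) determines its pairing. For two distinct terms, some index therefore occurs in exactly one of them, and averaging over that coordinate gives zero. The products of $\xi$ in (9) are thus orthogonal, and each has norm at most one.

Write (10) as an integral over the unit circle and apply Minkowski's inequality. There are at most $\binom Sk$ choices of $t_1,\ldots,t_k$, so (11) gives

$$
\|L_S-L_S^0\|_{L^2}\le\frac\mu{2\pi}\int_{-\pi}^{\pi}e^{-\gamma\theta^2S}\big\{(1+\|\widetilde f_\theta\|_2^2)^S-1\big\}^{1/2}d\theta.
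$$

By $(1+a)^S-1\le Sae^{Sa}$ and (12), this is at most

$$
C\vartheta\sqrt S\,e^{\vartheta^2\delta^2S}\int_{\mathbb R}(\delta+|\theta|)e^{-\gamma\theta^2S/2}\,d\theta
\le C\vartheta(\delta+S^{-1/2})\,e^{\vartheta^2\delta^2S}.
$$

Chebyshev's inequality for $A_k$ and $B_k$ shows that the recorded length is $N\mathbb EJ/\mu+O_p(\sqrt N)$. Take $\mathcal S$ to be an interval of length $C_\epsilon\sqrt N$ around this center, and sum over $S\in\mathcal S$. ∎

**Proof of Proposition 2.** Put $\delta=m/\sqrt N$, and choose $c$ feasible for $\varpi_{\lambda_1}(\delta)$ with at least half the optimal value.

Arrange the words in $\lfloor m/2\rfloor$ couples. Give the two words of each couple the signs $\operatorname{sg}(a)=\pm1$, and give any leftover word the sign zero. For a symmetric sign matrix $\zeta$ indexed by couples, set

$$
\xi(a,b)=\operatorname{sg}(a)\operatorname{sg}(b)\,\zeta_{[a][b]},
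$$

where $[a]$ is the couple containing $a$. The Gilbert–Varshamov bound gives $\mathcal N\ge\max(2,e^{m^2/C})$ such matrices $\xi$ whose off-diagonal parts are pairwise at least $m^2/C$ apart in $\ell_1$. By (8), the corresponding expected networks are pairwise at least $\vartheta\varpi_{\lambda_1}(\delta)/C-C/N$ apart.

Apply Lemma 4 with $\epsilon=1/8$. Any rule for identifying the source has average success probability at most

$$
\frac18+\frac1{\mathcal N}\sum_{S\in\mathcal S}\big\|\max_\xi L_S\big\|_{L^1}
\le\frac18+\frac1{\mathcal N}+\frac{C\vartheta m\,e^{C\vartheta^2m^2}}{\sqrt{\mathcal N}}.
$$

Here we bounded $\max_\xi|L_S-L_S^0|$ by the square root of the sum of squares. For a small $\vartheta$ that does not depend on $m$, the last term is at most $1/8$. Every rule thus errs with average probability at least $1/4$.

Decoding an estimator to the nearest expected network shows that its maximal risk for $\mathbb EW$ is at least one eighth of the separation. By Lemma 1, $\mathbb E\|W-\mathbb EW\|_1\le C\delta$. The sources belong to the text class if $\lambda<1$, and they are prior distributions on it if $\lambda=1$. The proposition follows. ∎

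### 7.4 A fast rate forces analytic continuation

**Lemma 5.** *If $\omega<\alpha\le1$, there is $\lambda_1<1$ with $\lambda_1\le\lambda$ and*

$$
\limsup_{\delta\downarrow0}\delta^{-\alpha}\varpi_{\lambda_1}(\delta)=\infty.
$$

*Proof.* Suppose that $\varpi_{\lambda_1}(\delta)\le C_{\lambda_1}\delta^\alpha$ on $(0,1]$ for every such $\lambda_1$. We show that $\omega\ge\alpha$.

**Case $\lambda<1$.** Take $\lambda_1=\lambda$, and consider real sequences with $c_\infty=0$. By homogeneity, for $\eta\in(0,1]$,

$$
\Big|\sum_j\rho_jc_j\Big|\le C\eta^\alpha\|c\|+C\eta^{\alpha-1}\|\mathcal Ac\|_2.
$$

The Hahn–Banach theorem gives $a\in\ell_2$ with

$$
\|a\|_2\le C\eta^{\alpha-1},\qquad
\Big|\sum_j\rho_jc_j-\langle a,\mathcal Ac\rangle\Big|\le C\eta^\alpha\|c\|.
\tag{13}
$$

Define

$$
g_\eta(w)=\sum_\ell a_\ell\,[z^\ell]\frac{w\psi(z)}{1-w\psi(z)}.
$$

By Parseval's identity, $g_\eta$ is holomorphic on the bounded set $\mathbb C\setminus K'$, and $|g_\eta(w)|\le\|a\|_2|w|/\operatorname{dist}(w,K')$. Applying (13) to the real and imaginary parts of $c_j=u^j$ gives

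$$
|g_\eta(\chi(u))-R(u)|\le C\eta^\alpha,\qquad|u|\le\lambda.
$$

The difference $g_{e^{-k-1}}-g_{e^{-k}}$ is therefore at most $Ce^{-\alpha k}$ on $K$. It is at most $C_\epsilon e^{(1-\alpha)k}$ at distance at least $\epsilon$ from $K'$. Let $H_\epsilon$ be the probability of coming within $\epsilon$ of $K'$ before hitting $K$. Where $H_\epsilon<1$, fact (B1) gives

$$
|g_{e^{-k-1}}-g_{e^{-k}}|\le C_\epsilon e^{(H_\epsilon-\alpha)k}.
$$

The functions $H_\epsilon$ are continuous and decrease to $H$. Hence $g_{e^{-k}}$ converges locally uniformly on $U=\{H<\alpha\}$ to a function $g$ with $g\circ\chi=R$. The pair $(U,g)$ is admissible, so $\omega\ge\alpha$.

We also note that $U$ is connected. By the minimum principle each of its components meets $K$, and $K$ is connected.

**Case $\lambda=1$.** Apply the first case to every $\lambda_1<1$. The resulting connected sets increase with $\lambda_1$. The resulting functions agree near zero, and hence wherever two of them are defined. By (B2), the corresponding hitting probabilities decrease to $H$ at every $w\ne1$. We obtain a holomorphic function $g$ on

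$$
U_*=\{w\ne1:H(w)<\alpha\}\supset K\setminus\{1\},
$$

with $g\circ\chi=R$. It remains to extend it near $w=1$.

We have $\chi'(1)=\mu\ne0$, and $u=1$ is the only solution of $\chi(u)=1$ in the closed unit disc. On a small disc $O$ centered at $1$, the local inverse therefore defines a holomorphic function $g_1=R\circ\chi^{-1}$ that equals $g$ on $(K\cap O)\setminus\{1\}$.

Fix $\alpha'\in(0,\alpha)$. Let $w\ne1$ be close to $1$ with $H(w)<\alpha'$, and let $Y$ be the component of $U_*\cap O$ containing $w$. Suppose that $Y$ misses $K$. Then $H$ is harmonic on $Y$, and it is at least $\alpha$ on $\partial Y\setminus(\partial O\cup\{1\})$. Brownian motion from $w$ can leave $Y$ through $\partial O$ only by avoiding $K$ until then. By (B3),

$$
H(w)\ge\alpha\big(1-C\sqrt{|w-1|}\big).
$$

This contradicts $H(w)<\alpha'$ for all $w$ in a sufficiently small disc $O'$ centered at $1$.

Thus $Y$ meets $K$. Because $K$ is the closure of an open set, the identity theorem gives $g=g_1$ on $Y$. The two functions therefore combine into an admissible function on $\{H<\alpha'\}\cup O'$. Hence $\omega\ge\alpha'$, and we let $\alpha'\uparrow\alpha$. ∎

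### 7.5 Proof of Theorem 1

Part (a) follows from Proposition 1 with $\eta=m/\sqrt N$, the inequality $\|\cdot\|_1\le m\|\cdot\|_{\mathrm F}$, and the variance bound for $W$ in Lemma 1. The same argument with $\alpha=1$ gives the upper bound in (c).

We next show that, for large $N$ and $m^2\le N$,

$$
\mathcal R_\lambda(N,m)\ge m/(C\sqrt N).
\tag{14}
$$

Let the text be independent and uniform. Call the multiples of $2h+1$ in $[h+1,N-h]$ *sites*. Reveal all channel variables and all clean tokens except those at deleted sites. Each site is deleted with probability at least $p_*\mathbb P(I=2)$. With probability bounded below, there are thus at least $N/C$ deleted sites.

Fix $a\ne b$. Independently across sites, and with probability at least $1/(Cm)$, the $2h$ neighbors of a site contain $a$ at a lag of positive weight and do not contain $b$. Each deleted site of this kind contributes conditional variance at least $1/(Cm)$ to $NW_{ab}$.

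Hence, with probability bounded below, $NW_{ab}$ is conditionally a constant plus a sum of independent bounded variables with total variance $V\ge N/(Cm^2)\ge1/C$. The difference of two independent copies has second moment $2V$ and fourth moment at most $CV^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt V/C$. Every estimator of $NW_{ab}$ then has conditional absolute error at least half as large. Summing over the $m(m-1)$ entries gives (14). This proves (c), and it proves (b) for $\alpha>1$.

Now let $\omega<\alpha\le1$ and $\delta_N=m_N/\sqrt N$. Since $\delta_N\to0$ and $\delta_{N+1}\ge\delta_N/\sqrt2$, every small $\delta$ satisfies $\delta\le\delta_N\le\sqrt2\,\delta$ for some large $N$. The modulus is nondecreasing, so Lemma 5 shows that $\delta_N^{-\alpha}\varpi_{\lambda_1}(\delta_N)$ is unbounded. Proposition 2 gives (b).

For (d), put $\lambda_1=\max(|u_1|,|u_2|)$ and

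$$
c_j=\tfrac12\operatorname{Re}\{e^{\mathrm i\varphi}(u_1^j-u_2^j)\}.
$$

By (1), $\mathcal Ac=0$. For a suitable $\varphi$, we have $\sum_j\rho_jc_j=|R(u_1)-R(u_2)|/2>0$. Thus $\varpi_{\lambda_1}(0)>0$, and Proposition 2 applies. ∎

### 7.6 Proof of Theorem 2

The table $\Phi_k$ determines the adjacent-word network up to $O(1/N)$, so the lower bound follows from Theorem 1(b).

For the upper bound, expand $e_a=v(a)+\bar e$. Up to $O(1/N)$, the table $\Phi_k$ is a sum of $2^k$ tensors, each formed from copies of $\bar e$ and at most one $V_{\mathbf j}$ with $d\le k-1$. The case $d=0$ is covered by Lemma 1. It remains to estimate $V_{\mathbf j}$ for a fixed $\mathbf j$ with $d\ge1$.

Fix $\alpha<\alpha'<\omega$. If $(U,g)$ is admissible for $R(u)=u$, then $(U,g^j)$ is admissible for $R(u)=u^j$. Let $\nu_{j,t}$ be the measure from the proof of Proposition 1 for this target and $\eta=e^{-t}$. Put $\Delta\nu_{j,t}=\nu_{j,t}-\nu_{j,t-1}$ for $t\ge0$, with $\nu_{j,-1}=0$. Then

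$$
|\Delta\nu_{j,t}|\le Ce^{(1-\alpha')t},\qquad
\sum_i\Big|\int b_i\,d\Delta\nu_{j,t}\Big|\le Ce^{-\alpha't},\qquad
\sum_{t\ge0}\int b_i\,d\Delta\nu_{j,t}=\mathbf 1\{i=j\}.
$$

Following Smolyak (1963), integrate $\widehat M_d$ against

$$
\sum_{t_1+\cdots+t_d\le T}\Delta\nu_{j_1,t_1}\otimes\cdots\otimes\Delta\nu_{j_d,t_d},
$$

and take the real part. Since $\|V_{\mathbf i}\|_1\le2^k$ for every $\mathbf i$, the omitted terms contribute bias at most $C(1+T)^de^{-\alpha'T}$. The measure has total variation at most $C(1+T)^de^{(1-\alpha')T}$. By Lemma 1, the remaining $\ell_1$ error is at most $C\sqrt{m^k/N}$ times this total variation. Take $e^{-T}=\sqrt{m^k/N}$, and absorb the logarithms using $\alpha<\alpha'$. ∎

### 7.7 Proof of Theorem 3

(a) Take $\eta$ to be a small multiple of $\kappa^{1/\alpha}$. If $N\ge1/\eta$, Proposition 1 bounds the bias of each document estimator by $\kappa/40$. A group mean has expected squared $\ell_1$ fluctuation at most $C\kappa^{2-2/\alpha}/(NG_0)$. For the stated $G_0$, this fluctuation exceeds $\kappa/40$ with probability at most $1/4$.

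Consider a window on which $\Theta_t=\Theta$ is constant. By Hoeffding's inequality, more than half of its group means are within $3\kappa/40$ of $\Theta$, except with probability $e^{-G_1/8}\le\varepsilon/n$. On this event, the selected ball has radius at most $6\kappa/40$ and contains one of these means. Its center is therefore within $9\kappa/40<\kappa/4$ of $\Theta$.

By a union bound, this holds for all such windows with probability at least $1-\varepsilon$. Every true change is then flagged, and every flagged time is less than $G$ from a true change. Since $\Delta\ge4G$, the clusters correspond exactly to the changes.

(b) Choose $\omega<\alpha'<\alpha$. By Lemma 5 and the argument in Section 7.5, infinitely many $N$ admit a sequence $c$ that is feasible for $\varpi_{\lambda_1}(m/\sqrt N)$ and has $\sum_j\rho_jc_j\ge N^{-\alpha'/2}$. Compare the source (7), for one of the matrices $\xi$ constructed above, with the independent uniform source.

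By Lemma 4, the recorded laws are within total variation $\epsilon+C_\epsilon\vartheta$. Choose $\epsilon$ and then $\vartheta$ to make this at most $1/(10\Delta)$. By (8), the expected networks are at least $\vartheta N^{-\alpha'/2}/C-C/N$ apart. This exceeds $N^{-\alpha/2}$ for large $N$. ∎

### 7.8 Proofs of the corollaries

**Proof of Corollary 1.** Here $\chi^{-1}(w)=w/(1-q+qw)$. The function $R\circ\chi^{-1}$ is rational with a single pole at $w_0=-(1-q)/q$. Taking $U=\mathbb C\setminus\{w_0\}$ gives $\omega\ge H(w_0)$.

Suppose $\omega>\alpha>H(w_0)$. Then some admissible $U$ contains the set $K\cup\{H<\alpha\}$, which is connected by the minimum principle and contains $w_0$. The identity theorem would make the pole removable. Hence $\omega=H(w_0)$.

For $\lambda=1$, the map $w\mapsto1/(1-w)$ sends

$$
K\ \text{ to }\ \{\operatorname{Re}\ge(1+q)/2\},\qquad
K'\ \text{ to }\ \{\operatorname{Re}\le(1-\sigma)/2\},\qquad
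w_0\ \text{ to }\ q.
$$

Harmonic measure is linear across the strip between the two half-planes, which gives the stated formula.

If $2q+\sigma<1$, then $w_0$ is interior to $K'$, and Theorem 1(c) applies for every $\lambda$. If $2q+\sigma>1$, then $w_0$ lies in the connected region between $K$ and $K'$, where $0<H<1$. ∎

**Proof of Corollary 2.** (a) The hypothesis is $\mu<4/3$. Since $\mathbb P(I=1)\ge2-\mu$, for $|u|\le1$ we have

$$
\operatorname{Re}\chi'(u)\ge2\,\mathbb P(I=1)-\mu\ge4-3\mu>0.
$$

Positivity persists on a slightly larger open disc, and integration along segments shows that $\chi$ is injective there. The image $U$ of that disc is admissible with $g=R\circ\chi^{-1}$. The set $K$ is a closed Jordan domain, so $H>0$ on its complement. By continuity and compactness in the sphere, $\inf_{\mathbb C\setminus U}H>0$.

(b) Take $\chi(u)=(1-a)u+au^2$ with $1/3<a<1$. The deletion fraction $a/(1+a)$ ranges over $(1/4,1/2)$. The critical point $-(1-a)/(2a)$ lies in the open unit disc, so $\chi$ is not injective there. Theorem 1(d) applies.

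(c) Fix $0<a<\min(\varepsilon/2,1/10)$ and $1<u_0<1+a$. For an even integer $L\ge4$, set

$$
\chi(u)=(1-a-b)u+au^2+bu^L,\qquad b=\frac{1-a-2au_0}{1+Lu_0^{L-1}}.
$$

Then $\chi'(-u_0)=0$. For large $L$ we have $\mu-1=a+(L-1)b\le2a$. The deletion fraction is thus below $\min(\varepsilon,1/4)$, and $\omega>0$ by (a).

The function $\chi$ is convex on the real line, so $0\le\chi'\le1$ on $[-u_0,0]$. The segment $\Sigma=\chi([-u_0,-1])$ therefore has length at most $u_0-1$. No admissible $U$ contains $\Sigma$. Otherwise the identity $g(\chi(u))=u$ would continue along $[-u_0,0]$, and differentiating at $-u_0$ would give $0=1$. Hence $\omega\le\max_\Sigma H$.

The endpoint $\chi(-1)=-1+2a+2b$ of $\Sigma$ belongs to the continuum $K$, which also contains $1$. This endpoint is at distance at least $2a$ from $K'=\{|w|\ge1\}$. By (B3),

$$
\omega\le C\sqrt{(u_0-1)/a},
$$

with an absolute constant $C$. Choosing $u_0$ close to one and then $L$ large proves the claim. ∎
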